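# Mimicking k-mins Sketches by Recycling Ranks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cohen and Kaplan showed that a bottom-$k$ sketch of a finite weighted set, built from independent exponential ranks, can be turned into an exactly distributed $k$-mins sketch of that set without knowing the total weight. If the $(k+1)$st smallest rank is also stored, the simulated sampling can continue until a $(k+1)$st distinct item would be drawn.

We give a self-contained proof of both statements whose only computation is a one-dimensional integral. We repeatedly output the smallest rank, subtract it from all ranks, and redraw it. On the whole set, this produces independent samples. Until a $(k+1)$st distinct item appears, it makes no difference whether we run it on the whole set or on the sketch.

**Categories and Subject Descriptors:** G.3 Probabilistic algorithms; E.2 Data Storage Representations

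**General Terms:** Algorithms, Theory

**Keywords:** bottom-$k$ sketches, $k$-mins sketches, weighted sampling

## 1. INTRODUCTION

Random ranks give two standard summaries of a weighted set. A *$k$-mins sketch* [3] ranks the items $k$ times and records the winner of each ranking. A *bottom-$k$ sketch* ranks them once and records the first $k$. With exponential ranks, these are weighted samples with and without replacement, respectively.

Cohen and Kaplan [4, Lemma 6.4] proved that the second summary can *mimic* the first, even when the weight of the set is unknown.[^1] Any $k$-mins estimator for the set can therefore be applied to its bottom-$k$ sketch, and averaging over the simulation preserves the mean and does not increase the variance.

Their proof takes the ranks apart and reassembles them. It conditions on the order of all items and finds the distribution of a difference of consecutive ranks as a ratio of two nested multiple integrals (their Lemma 6.1). It then weakens the conditioning (Corollary 6.2). Finally, it raises the parameter of each difference to the total weight by taking a minimum with auxiliary variables (Lemma 6.3). Later work quotes the statement on differences from there [5, Lemma 2.4]. Induction and memorylessness shorten the derivation of that statement, but the reassembly is still needed afterwards.

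### Our contributions

We prove the mimicking theorem without decomposing the ranks. One step of our process returns a sample and leaves behind a fresh rank assignment (Lemma 3.1). The rest is the deterministic observation that items first appear in the order of their original ranks. The argument needs no distribution of rank differences, no conditioning on an order, and no phases. It uses only the definition of the exponential distribution, and it handles both stopping rules of [4] at once (Theorem 3.2).

The proof is complete at that point. Sections 3.1 and 3.2 relate it to the other statements of [4]: they recover the lemmas on rank differences, the process for known total weight, and the original process for unknown weight, whose description needs a clarification. Section 3.3 shows that the $(k+1)$st rank cannot in general be dropped from the second stopping rule.

The ingredients are classical. Lemma 3.1 is the familiar property of competing exponential clocks; Struminsky et al. [9, Lemma 1] use a form of it, including the subtraction of the minimum, to analyze top-$k$ selection. Redrawing only the clock that rang is the constant-rate case of Gibson and Bruck's next reaction method [7]. Iterating it yields a superposition of Poisson processes [8], and Ertl [6] and Christiani [2] use such processes to compute weighted sketches from the full data. One could cite the superposition and marking theorems for the first half of our proof, but Lemma 3.1 proves all that is needed in one line. Reading a sample without replacement off the first appearances in a sample with replacement is also standard; see Ben-Hamou, Peres, and Salez [1]. What we add is the observation that this clock process can be run on the sketch alone, which makes the theorem of [4] immediate.

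## 2. PRELIMINARIES

Let $J$ be a finite nonempty set of items with weights $w(j)>0$, let $W=\sum_{j\in J}w(j)$, and let $k\ge 1$. (Items of weight zero are never sampled and can be discarded.)

A *rank assignment* for $J$ is a family of independent random variables $r(j)$, $j\in J$, with
$$\Pr[r(j)>x]=e^{-w(j)x}\qquad(x\ge 0).$$
A *fresh* rank for $j$ has this distribution and is independent of everything generated earlier. Ties have probability zero and are ignored.

**Definition 2.1.** *The* WS-sketch *of size $k$ is the set $S$ of the $\min\{k,|J|\}$ items of smallest rank, with their weights and ranks. Its* threshold *is $\tau=\min_{j\in J\setminus S}r(j)$, or $\infty$ if $S=J$.*

The threshold is the value $r_{k+1}$ of [4, 5].

**Definition 2.2.** *A* draw *from $J$ is a random pair $(a,v)$, consisting of an item and a rank value, such that*
$$\Pr[a=i,\ v>t]=\frac{w(i)}{W}\,e^{-Wt}\qquad(i\in J,\ t\ge0).$$
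*Take an infinite sequence of independent draws. Its first $k$ entries form a* WSR-sketch. *Its longest prefix with at most $k$ distinct items forms a* WSRD-sketch.[^2]

Thus a draw is a weighted sample together with an independent exponential value of parameter $W$. By Lemma 3.1 below, the minimum of a rank assignment is a draw, so a WSR-sketch is exactly a $k$-mins sketch with exponential ranks.

## 3. MIMICKED SAMPLING WITH REPLACEMENT

The process operates on a set of ranked items. One *step* does the following.

- Output the item $a$ of smallest current rank, together with this rank $v$.
- Subtract $v$ from all current ranks.
- Replace the rank of $a$ by a fresh one.

A step uses no weight other than $w(a)$.

**Lemma 3.1.** *Apply one step to a rank assignment $r$ for $J$. The output $(a,v)$ is a draw from $J$, and the new ranks $r'$ form a rank assignment for $J$ that is independent of $(a,v)$.*

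PROOF. Fix $i\in J$, $t\ge0$, and $x_j\ge 0$ for $j\in J$. Consider the event that $a=i$, $v>t$, and $r'(j)>x_j$ for all $j$. It occurs exactly when the fresh rank exceeds $x_i$, the rank $r(i)$ has some value $u>t$, and $r(j)>u+x_j$ for all $j\ne i$. Its probability is
$$
e^{-w(i)x_i}\int_t^\infty w(i)e^{-w(i)u}\prod_{j\ne i}e^{-w(j)(u+x_j)}\,du
\;=\;\frac{w(i)}{W}e^{-Wt}\cdot\prod_{j\in J}e^{-w(j)x_j}.
$$
These probabilities determine the joint distribution, and the right-hand side is the claimed product. □

**Theorem 3.2** (Cohen and Kaplan [4]). *Let $S$ be the WS-sketch of size $k$ of $J$, and run the process on $S$ alone.*

1. *The first $k$ outputs are distributed as a WSR-sketch of $J$.*
2. *If the threshold $\tau$ is given, stop just before the sum of the output rank values would exceed $\tau$. The outputs are then distributed as a WSRD-sketch of $J$.*

PROOF. For comparison, run the process on all of $J$, using the same randomness for the fresh ranks. By Lemma 3.1 and induction, the ranks before each step form a rank assignment that is independent of the earlier outputs. So this run outputs independent draws from $J$.

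Let $T$ be the sum of the rank values output so far. An item $j$ that has not yet been output has current rank $r(j)-T$. Hence items make their first appearances in increasing order of $r$, and the first item from outside $S$ to appear is the $(k+1)$st distinct item. Before it appears, the items outside $S$ have no effect, so the two runs agree. This covers the first $k$ steps and proves Part 1.

While the runs agree, the smallest current rank outside $S$ is $\tau-T$. So the run on $J$ leaves $S$ at the first step at which the smallest current rank $v$ in $S$ satisfies $T+v>\tau$. This is the stopping rule of Part 2. □

To implement the process, keep the items in a heap keyed by current rank plus $T$. Only the key of the output item changes, so a step takes $O(1+\log k)$ operations.

### 3.1 Rank differences and known total weight

Let $i_1,\dots,i_{|J|}$ be the items in increasing rank order. Put $g_1=r(i_1)$ and $g_h=r(i_h)-r(i_{h-1})$ for $h>1$. Let $J_h=J\setminus\{i_1,\dots,i_{h-1}\}$.

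**Corollary 3.3.** *For $h\le |J|$, conditioned on the pairs $(i_\ell,g_\ell)$ with $\ell<h$, the pair $(i_h,g_h)$ is a draw from $J_h$.*

PROOF. Apply Lemma 3.1 repeatedly, each time discarding the output item. The $h$th step acts on a rank assignment for $J_h$ and outputs $(i_h,g_h)$. □

Multiplying these conditional distributions gives, for distinct items $j_1,\dots,j_m$ and $W_h=W-\sum_{\ell<h}w(j_\ell)$,
$$\Pr[\,i_h=j_h,\ g_h>t_h\text{ for all }h\le m\,]=\prod_{h=1}^m\frac{w(j_h)}{W_h}\,e^{-W_ht_h}.$$
This formula contains three statements of [4]: Lemma 2.4 (take all $t_h=0$), Lemma 6.1 (take $m=|J|$), and Corollary 6.2 (take $m=k+1\le|J|$ and sum over $j_{k+1}$).

**Known total weight.** When $W$ is available, [4] gives a process that needs only the ordered items of $S$ and their weights. After $i_1,\dots,i_j$ have appeared, it repeats $i_\ell$ with probability $w(i_\ell)/W$ for each $\ell\le j$. Otherwise it outputs $i_{j+1}$, or stops if $j=k$.

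To verify it, let $s=\sum_{\ell\le j}w(i_\ell)$. The outputs so far depend only on $i_1,\dots,i_j$ and on the coins of the process. By Corollary 3.3, a given item $a$ that has not yet appeared is selected next with probability
$$\Bigl(1-\frac sW\Bigr)\frac{w(a)}{W-s}=\frac{w(a)}{W}.$$
So the selected items are independent weighted samples, and the process stops when the $(k+1)$st distinct one is selected. Attaching independent exponential values of parameter $W$ gives a WSRD-sketch, whose first $k$ entries are a WSR-sketch. A related factorization appears in [1, Lemma 3].

### 3.2 The original process

For unknown $W$, the process of [4] compares a rank difference with fresh ranks of the preceding items and outputs the smaller value with its item. The description leaves open what happens to a difference that loses the comparison. It can be discarded or reduced, and both choices are justified by Lemma 3.1. Below, $g_h=\infty$ for $h>|J|$.

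**Discarding the difference.** For $h=1,\dots,k$, entry $h$ is the smallest of $(i_h,g_h)$ and fresh ranks for the items of $J\setminus J_h$. Condition on the earlier pairs $(i_\ell,g_\ell)$ and the earlier fresh ranks, which determine the earlier entries. As in Corollary 3.3, the shifted ranks on $J_h$ form a rank assignment for $J_h$, with minimum $(i_h,g_h)$. Together with the fresh ranks they form a rank assignment for $J$, so entry $h$ is a draw from $J$. The $k$ entries therefore form a WSR-sketch.

**Reducing the difference.** Output $(i_1,g_1)$. When $i_j$ first appears, set $g=g_{j+1}$. For each further entry, generate fresh ranks for $i_1,\dots,i_j$ and let $v$ be the smallest. If $v<g$, output $v$ with its item and replace $g$ by $g-v$. Otherwise output $(i_{j+1},g)$, or stop if $j=k$.

This is our process, except that each step redraws the ranks of *all* items output so far. Indeed, $T=r(i_j)$ just after $i_j$ first appears, so $g$ is always $r(i_{j+1})-T$. Given the outputs, the set of redrawn items is fixed, and redrawing a fixed part of a rank assignment leaves a rank assignment. The proof of Theorem 3.2 thus applies unchanged, for both stopping rules.

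**Keeping the difference unchanged is incorrect.** The implementation by a geometric variable suggested in [4] reuses a losing difference without reducing it. Take three items of weight 1 and $k=3$, so that $g_2$ is exponential with parameter 2. If $g_2$ is reused, all three entries contain the same item with probability
$$E\bigl[(1-e^{-g_2})^2\bigr]=1-\tfrac43+\tfrac12=\tfrac16 ,$$
whereas the probability for a WSR-sketch is $1/9$.

### 3.3 The threshold is needed

Part 1 of Theorem 3.2 does not use $\tau$. Part 2 fails without it, already for $k=1$.

**Lemma 3.4.** *Let $k=1$. No randomized procedure that sees only the item of $S$, its weight, and its rank, and that outputs no other item, produces a WSRD-sketch for every weighted set.*

PROOF. Let $J=\{1,2\}$ with $w(1)=1$ and $w(2)=c$. Let $q(t)$ be the probability that the procedure outputs exactly one entry when given item 1 with rank $t$. The output is a single entry containing item 1 with probability $\int_0^\infty q(t)e^{-(1+c)t}\,dt$, which is nonincreasing in $c$. For a WSRD-sketch this probability is $c/(1+c)^2$, which is $2/9$ at $c=1/2$ and $1/4$ at $c=1$. □

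[^1]: No statement in [4] is labeled a theorem. We take Lemma 6.4, to which its longest argument leads, as the main theorem, and we do not revisit its bounds on data structures. As in [4], the result concerns the sketch of a single set, not the joint distribution of coordinated sketches of several sets.

[^2]: If $|J|\le k$, this prefix is the entire sequence. In that case $\tau=\infty$ and the mimicking process also never stops.
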